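# Fully Dynamic Consistent Clustering: Near-Optimal Cost, Constant Recourse, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consistent clustering under insertions and deletions, and determine how many center changes are needed to stay within a factor $1+\epsilon$ of the optimum. For $(k,z)$-clustering with centers drawn from an arbitrary metric space, we give a deterministic reduction that turns any offline $\alpha$-approximation into a fully dynamic $(1+\epsilon)\alpha$-approximation with $O(\alpha/\epsilon^{z+1})$ amortized center changes per update. This bound is independent of $k$, the number of points, their weights, and the aspect ratio. The best previous guarantee was a constant approximation with polylogarithmic recourse. We also prove an $\Omega(\min\{k,1/\epsilon^{z+1}\})$ lower bound, which holds even when all updates are known in advance. Hence the optimal amortized recourse of a $(1+\epsilon)$-approximation is $\Theta(\min\{k,1/\epsilon^{2}\})$ for $k$-median and $\Theta(\min\{k,1/\epsilon^{3}\})$ for $k$-means. Finally, for small constant $\epsilon$, the recourse becomes $\Omega(k)$ if amortization is disallowed or if centers must be current data points.

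## 1 Introduction

Clustering summarizes a data set by a small number of representative centers. When the data evolve, the summary has to follow them, but every new center triggers work in the systems that depend on it. Consistent clustering (Lattanzi and Vassilvitskii, 2017) models this tension by asking for a solution that is accurate at all times and changes rarely.

Formally, fix a metric space $(\mathcal X,d)$, an integer $k\ge1$, and an exponent $z\ge 1$. The data set starts as $P_0=\emptyset$. In round $t=1,\dots,T$, one point $p\in\mathcal X$ with weight $w_p>0$ is inserted or deleted, which produces $P_t$. Several points may share a location. After seeing the update, the learner outputs a set $S_t\subseteq\mathcal X$ of at most $k$ centers. For a weighted set $A$ and a set of centers $V$, define
$$
F(A,V)=\sum_{p\in A}w_p\,d(p,V)^z,\qquad F_t(V)=F(P_t,V),\qquad \mathrm{OPT}_t=\inf_{V\subseteq \mathcal X,\ |V|\le k}F_t(V).
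$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Constants in asymptotic notation may depend on $z$.

There are two performance metrics. The learner has *approximation ratio* $a$ if $F_t(S_t)\le a\,\mathrm{OPT}_t$ in every round. Its *amortized recourse* is
$$
\frac1T\sum_{t=1}^T|S_t\setminus S_{t-1}|,\qquad\text{where } S_0=\emptyset .
$$

**Motivation.** Rerunning an offline algorithm in every round preserves its ratio, but may replace all $k$ centers each time. Without deletions, near-optimal solutions can be maintained with $k\,\mathrm{polylog}\,n$ changes over $n$ insertions (Chan et al., 2025). Guo et al. (2021) posed the extension of consistent clustering to deletions as an open problem. Subsequent algorithms achieve a constant ratio with recourse polylogarithmic in the parameters of the instance (Bhattacharya et al., 2025). To our knowledge, no fully dynamic algorithm was known to achieve ratio $1+\epsilon$ with recourse $o(k)$, even with unlimited computation. We ask whether consistency forces a loss in accuracy, and what the exact trade-off is.

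We make the following contributions.

**Near-Optimal Cost with Constant Recourse.** We develop Rebuild-or-Patch (RoP), which uses an offline $\alpha$-approximation as a black box. For every $\epsilon\in(0,1]$, it has ratio $(1+\epsilon)\alpha$ and amortized recourse $O(\min\{k,\alpha/\epsilon^{z+1}\})$. Thus any constant offline ratio carries over to the dynamic setting, with arbitrarily small loss and constant recourse.

**Lower Bounds.** We construct an update sequence on which every sequence of $(1+\epsilon)$-approximate solutions has amortized recourse $\Omega(\min\{k,1/\epsilon^{z+1}\})$. With an exact offline algorithm, RoP is therefore optimal for all $k$ and $\epsilon$. We also show that both amortization and the freedom to choose centers in $\mathcal X$ are necessary.

**Organization.** Section 2 discusses earlier results. Section 3 presents RoP, and Section 4 states the lower bounds. Section 5 proves the main results, using three lemmas that are proved in the appendices. Section 6 lists open questions.

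## 2 Related Work

We discuss the insertion-only and fully dynamic settings in turn. Table 1 collects the main bounds.

### 2.1 Consistent Clustering under Insertions

Lattanzi and Vassilvitskii (2017) maintain a constant approximation with $O(k^2\log^4n)$ changes in total, and show that $\Omega(k\log n)$ changes are necessary. Guo et al. (2021) use local search to obtain ratio $3+\epsilon$ for $k$-median, still with quadratic dependence on $k$.

Fichtenberger et al. (2021) make the dependence on $k$ linear. They pair up centers of two solutions that are close to each other and far from all others. If many centers remain unpaired, they show that some centers can be dropped cheaply, which makes room for new points. Our algorithm builds on this dichotomy. Chan et al. (2025) convert an offline $\alpha$-approximation into an insertion-only $(1+\epsilon)\alpha^2$-approximation with nearly linear total recourse.

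**Table 1:** Results on consistent clustering. Here $n$ is the number of points, $\Delta$ is the aspect ratio, and $\nu>0$ is a parameter. The first four rows treat $\epsilon$ as a constant.

| Reference | Deletions | Ratio | Recourse |
|---|---|---|---|
| Lattanzi and Vassilvitskii (2017) | No | $O(1)$ | $O(k^2\log^4 n)$ in total |
| Guo et al. (2021), $z=1$ | No | $3+\epsilon$ | $O(k^2\log n\log(n\Delta))$ in total |
| Fichtenberger et al. (2021) | No | $O(1)$ | $k\,\mathrm{polylog}(n\Delta)$ in total |
| Chan et al. (2025) | No | $(1+\epsilon)\alpha^2$ | $k\,\mathrm{polylog}\,n$ in total |
| Bhattacharya et al. (2024) | Yes | $O(1/\nu)$ | $\widetilde O(k^{\nu}/\nu)$ per update |
| Bhattacharya et al. (2025) | Yes | $O(1)$ | $\mathrm{polylog}(n\Delta)$ per update |
| Theorem 1 | Yes | $(1+\epsilon)\alpha$ | $O(\min\{k,\alpha/\epsilon^{z+1}\})$ per update |
| Theorem 2 | Yes | $1+\epsilon$ | $\Omega(\min\{k,1/\epsilon^{z+1}\})$ per update |

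### 2.2 Fully Dynamic Clustering

Bhattacharya et al. (2024) trade the ratio against a small power of $k$ in the recourse. The work closest to ours is that of Bhattacharya et al. (2025), who extend the method of Fichtenberger et al. (2021) to deletions and also achieve $\widetilde O(k)$ update time. We use their idea that the ability to drop centers cheaply also limits how fast the optimum can decrease. Fan (2026) studies worst-case update time and recourse for dynamic $k$-median. These works address running time, which we do not optimize.

For $k$-center, a constant ratio is attainable with constant recourse (Łącki et al., 2024; Forster and Skarlatos, 2025). Buchbinder et al. (2025) compare the recourse with that of the best offline sequence, using more than $k$ centers for $k$-center and $k$-median.

## 3 Near-Optimal Cost with Constant Recourse

For $k=1$, rerunning the offline algorithm has recourse at most one, so we assume $2\le k\le|\mathcal X|$. Given $\epsilon\in(0,1]$ and $\alpha\ge1$, set
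$$
\theta=\frac{\epsilon}{2^{14}z},\qquad \gamma=\frac{\epsilon}{8\alpha},\qquad K=4+\frac{18}{\gamma}\Big(\frac{24}{\theta}\Big)^z. \tag{1}
$$
We use two subroutines.

**Assumption 1.** In round $t$, an offline algorithm returns $Q_t\subseteq\mathcal X$ with $|Q_t|=k$ and $F_t(Q_t)\le\alpha\,\mathrm{OPT}_t$.

**Assumption 2.** For a nonempty weighted set $A$, we can find $\mathrm{ctr}(A)\in\mathcal X$ such that $F(A,\{\mathrm{ctr}(A)\})\le(1+\theta)F(A,\{x\})$ for all $x\in\mathcal X$.

A solution with fewer than $k$ centers can be padded arbitrarily. Assumption 2 is met by enumeration when $\mathcal X$ is finite, and by the centroid for Euclidean $k$-means.

### 3.1 Technical Challenges

A single update can change $\mathrm{OPT}_t$ by an arbitrary factor in either direction. The stream therefore cannot be divided into a few phases of comparable cost. RoP instead compares the number of centers that it would have to replace with the time since its last rebuild. When a rebuild is unaffordable, we show that every good solution has many nearly redundant centers, so a cheap patch suffices.

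A second difficulty is that the best position of a center depends on the distance to its nearest neighbor. This distance can range over many scales, and removing one center can change it for all the others. Earlier algorithms make each center suitable for a whole range of scales, and lose logarithmic factors. We certify a center at one scale only, and prove that in any metric space each replacement causes $O(1)$ large changes of scale on average (Lemma 3).

### 3.2 The Algorithm

Let $\mathcal B(x,r)$ be the open ball of radius $r$ around $x$. For a finite set $V$ and $v\in V$, let $\rho_V(v)=d(v,V\setminus\{v\})$, which is $+\infty$ if $|V|=1$. We call $\mathcal B(v,\rho_V(v)/2)$ the *cell* of $v$. The cells are pairwise disjoint, and $v$ is the unique nearest center for every point of its cell.

RoP maintains a *reference set* $R$ of $k$ centers, built in some earlier round $\tau$. It also maintains the set $Z$ of locations updated since round $\tau$.

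**Matching.** The *core* of $q\in Q_t$ is $A_q=P_t\cap\mathcal B(q,\rho_{Q_t}(q)/64)$. When it is nonempty, let $\hat q=\mathrm{ctr}(A_q)$. We say that $q$ is *matched* if
$$
A_q\neq\emptyset,\qquad d(q,\hat q)\le\theta\rho_{Q_t}(q),\qquad d(q,R)\le\theta\rho_{Q_t}(q). \tag{2}
$$
The *partner* of a matched center is a nearest point of $R$. Partners are distinct because they lie in different cells. Let $J_t$ be the number of unmatched centers of $Q_t$.

**Certificates.** A center $s\in R$ may hold a *certificate* $(x,r)$. It records that $d(s,x)\le\theta r$ and that $s$ was obtained by applying $\mathrm{ctr}$ to the data in $\mathcal B(x,r/64)$. The certificate is revoked as soon as an update occurs in this ball.

**Rebuilding.** A rebuild forms a new reference set by choosing one representative for each $q\in Q_t$:

- *Replace.* If $q$ is unmatched, choose $q$, without a certificate.
- *Keep.* If $q$ is matched and its partner holds a certificate $(x,r)$ with $r/16\le\rho_{Q_t}(q)\le16r$, choose the partner and retain its certificate.
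- *Shift.* Otherwise, choose $\hat q$ and give it the certificate $(q,\rho_{Q_t}(q))$.

**Patching.** Let $R^{(0)}=R$, and obtain $R^{(i+1)}$ from $R^{(i)}$ by removing a center whose removal increases $F_\tau$ the least. This is the reverse greedy order (Chrobak et al., 2006), evaluated on the data of round $\tau$. A patch drops centers in this order and covers the updated locations.

> **Algorithm 1: Rebuild-or-Patch (RoP)**
>
> 1. In rounds $t\le k$, output all locations updated so far. In round $k$, pad the output to exactly $k$ points.
> 2. Set $R=S_k$ with no certificates, $\tau=k$, and $Z=\emptyset$.
> 3. For $t=k+1,\dots,T$:
>    1. Add the updated location to $Z$, and revoke every certificate whose ball contains it.
>    2. Obtain $Q_t$ and compute $J_t$.
>    3. If $J_t\le K(t-\tau)$, rebuild $R$, output $S_t=R$, and set $\tau=t$ and $Z=\emptyset$.
>    4. Otherwise, patch: output $S_t=R^{(t-\tau)}\cup Z$.

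In a patch round we have $t-\tau<J_t/K<k$ and $|Z|\le t-\tau$. Hence $S_t$ is well defined and has at most $k$ centers. The guarantee of RoP is as follows.

**Theorem 1.** *Under Assumptions 1 and 2, for every update sequence, RoP satisfies*
$$
F_t(S_t)\le(1+\epsilon)\alpha\,\mathrm{OPT}_t\quad\text{for all }t,
$$
*and*
$$
\frac1T\sum_{t=1}^T|S_t\setminus S_{t-1}|\le\min\{k,17K\}=O\Big(\min\Big\{k,\frac{\alpha}{\epsilon^{z+1}}\Big\}\Big).
$$

**Remark:** The reduction is deterministic, so the updates may be chosen adaptively. Each round uses one offline call, at most $k$ calls to $\mathrm{ctr}$, and polynomial additional time. For $k$-median on a finite metric, local search (Arya et al., 2004) gives ratio $3+\epsilon$ with recourse $O(1/\epsilon^2)$, in polynomial time for fixed $\epsilon$. The algorithm announced by OpenAI (2026) would lower this ratio to $1+2/e+\epsilon$. The dependence of our ratio on $\alpha$ is linear, whereas that of the insertion-only reduction of Chan et al. (2025) is quadratic.

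## 4 Lower Bounds

We first show that the dependence on $k$ and $\epsilon$ in Theorem 1 cannot be improved.

**Theorem 2.** *For every $z\ge1$ there are constants $c_z,C_z>0$ with the following property. For all $k\ge1$, $\epsilon\in(0,1]$ and $T\ge C_zk^2$, there are a finite metric space and a sequence of $T$ unit-weight updates on which every sequence of $(1+\epsilon)$-approximate solutions has amortized recourse at least*
$$
c_z\min\{k,\,1/\epsilon^{z+1}\}.
$$

**Remark:** Together with Theorem 1 for $\alpha=1$, this shows that the optimal amortized recourse in general metrics is $\Theta(\min\{k,1/\epsilon^{z+1}\})$. The hard sequence does not depend on the learner, so neither randomization nor knowledge of the future improves the rate.

The next result justifies two features of the model.

**Proposition 1.** *For every $z\ge1$ there is $\epsilon_z>0$ such that the following hold for $\epsilon\le\epsilon_z$ and all sufficiently large $k$.*

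1. *On some update sequence, every sequence of $(1+\epsilon)$-approximate solutions opens at least $k/3$ new centers in a single round.*
2. *If both the learner and the optimum must choose their centers among the current data points, then ratio $1+\epsilon$ requires amortized recourse $\Omega(k)$.*

## 5 Analysis

This section proves the two theorems and the proposition.

### 5.1 Proof of Theorem 1

The first $k$ rounds have cost zero and open at most $\min\{k,T\}$ centers in total. We may therefore assume $T>k$.

We begin with a simple observation. Suppose $V=\{\phi(q):q\in Q_t\}$, where $d(\phi(q),q)\le\theta\rho_{Q_t}(q)$ for every $q$. For $q\ne q'$, the triangle inequality gives
$$
|d(\phi(q),\phi(q'))-d(q,q')|\le2\theta\, d(q,q').
$$
Hence $|V|=k$, and
$$
(1-2\theta)\rho_{Q_t}(q)\le\rho_V(\phi(q))\le(1+2\theta)\rho_{Q_t}(q). \tag{3}
$$
By (2), this applies to the set produced by a rebuild.

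**Approximation ratio.** Let $a=(1+\epsilon/4)\alpha$. Rebuild rounds are covered by the following lemma.

**Lemma 1.** *After a rebuild in round $t$, we have $F_t(R)\le a\,\mathrm{OPT}_t$, and the balls of the certificates held by $R$ are pairwise disjoint.*

Consider a patch round $t$, and define
$$
\ell=t-\tau,\qquad \Gamma=a\max\{\mathrm{OPT}_\tau,\mathrm{OPT}_t\}.
$$
We have $F_\tau(R)\le\Gamma$ by Lemma 1 or by the initialization, and $F_t(Q_t)\le\Gamma$ by Assumption 1. Every point that belongs to exactly one of $P_\tau$ and $P_t$ is located in $Z$. Thus, for every set $V$,
$$
F_t(V\cup Z)\le F_\tau(V),\qquad F_\tau(V\cup Z)\le F_t(V). \tag{4}
$$
The next lemma shows that if even one good solution has no cheaply removable center, then most of $Q_t$ is matched.

**Lemma 2.** *Let $U$ be a finite set with $|U|>k-\ell$ and $F_\tau(U)\le2\Gamma$. Suppose that removing any one point of $U$ increases $F_\tau$ by at least $\mu>0$. Then*
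$$
J_t\le4\ell+18\Big(\frac{24}{\theta}\Big)^z\frac{\Gamma}{\mu}.
$$

In a patch round, $J_t>K\ell$. By (1), every finite $U$ with $|U|>k-\ell$ and $F_\tau(U)\le2\Gamma$ therefore has a point whose removal costs at most $\gamma\Gamma/\ell$. Now start from any finite $U$ with $|U|\ge k$ and $F_\tau(U)\le\Gamma$. Since $\gamma\le1$, we can apply this fact $\ell$ times. Thus up to $\ell$ greedy removals increase $F_\tau$ by at most $\gamma\Gamma$ in total.

Taking $U=R$ and using (4), we obtain
$$
F_t(S_t)\le F_\tau(R^{(\ell)})\le(1+\gamma)\Gamma. \tag{5}
$$

Next, let $O$ be any set of $k$ centers with $F_t(O)\le F_t(Q_t)$, and take $U=O\cup Z$. By (4), $F_\tau(U)\le F_t(O)\le\Gamma$. At most $\ell$ removals reduce $U$ to $k$ points, so $\mathrm{OPT}_\tau\le F_t(O)+\gamma\Gamma$. Taking the infimum over $O$ gives
$$
\Gamma\le a(\mathrm{OPT}_t+\gamma\Gamma)\le a\,\mathrm{OPT}_t+\frac{\epsilon}{6}\Gamma. \tag{6}
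$$
From (5) and (6),
$$
F_t(S_t)\le\frac{(1+\epsilon/8)(1+\epsilon/4)}{1-\epsilon/6}\,\alpha\,\mathrm{OPT}_t\le(1+\epsilon)\alpha\,\mathrm{OPT}_t .
$$

**Recourse.** Let $J$ be the sum of $J_t$ over all rebuild rounds, and let $H$ be the total number of shifts. The rebuild condition gives $J\le KT$.

A patch round opens at most one center. A rebuild opens only its replaced and shifted centers, together with fewer than $t-\tau$ centers of the old reference set that had been dropped by patches. Including the first $k$ rounds,
$$
\sum_{t=1}^T|S_t\setminus S_{t-1}|\le3T+J+H. \tag{7}
$$

To bound $H$, we use a fact about nearest-neighbor distances. Consider finite sets $V_0,V_1,\dots,V_n$, where operation $i$ turns $V_{i-1}$ into $V_i$. Each operation is an insertion, a deletion, or a *$\xi$-move*. A $\xi$-move replaces a point $x$ by a point $x'\notin V_{i-1}\setminus\{x\}$ with
$$
d(x,x')\le\xi\min\{\rho_{V_{i-1}}(x),\rho_{V_i}(x')\}.
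$$
A *swing* is a triple $(v,i,i')$ with $i<i'$ such that $v$ belongs to all of $V_i,\dots,V_{i'}$, and $\rho_{V_i}(v)$ and $\rho_{V_{i'}}(v)$ are finite and differ by a factor of at least $8$.

**Lemma 3.** *Suppose the sequence has $n_1$ insertions and deletions in total, and $n_2$ $\xi$-moves. Consider a family of swings in which any two swings of the same point have disjoint intervals $(i,i']$. Then the family has at most $3n_1+8\xi n_2$ members.*

We apply Lemma 3 to the evolution of $R$, splitting each rebuild into single operations. First delete the $J_t$ points of $R$ that are not partners. Then insert the $J_t$ unmatched centers. Finally, perform the shifts one at a time, each replacing the partner of some $q$ by $\hat q$.

Inequality (3) holds immediately before and after every shift. A shift has length at most $2\theta\rho_{Q_t}(q)$ by (2), so it is a $3\theta$-move.

Each shift occurs for one of three reasons.

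1. *The partner has had no certificate since it entered $R$.* Such a partner is an initial center or comes from a replacement. This accounts for at most $k+J$ shifts.
2. *The partner's certificate was revoked.* By Lemma 1, an update revokes at most one certificate. This accounts for at most $T$ shifts.
3. *The partner holds a certificate $(x,r)$, but $\rho_{Q_t}(q)\notin[r/16,16r]$.* The partner has been present since the shift that issued this certificate. Compare its nearest-neighbor distance just after that shift and just before the present one. By (3), the two values differ by a factor of at least $16(1-2\theta)/(1+2\theta)\ge8$, so they define a swing.

A point holds one certificate at a time, so the swings in the third case satisfy the hypothesis of Lemma 3. With $n_1=2J$, $n_2=H$ and $\xi=3\theta$, we obtain
$$
H\le(k+J)+T+(6J+24\theta H).
$$
Since $24\theta\le1/2$ and $k\le T$, it follows that $H\le4T+14J$. Substituting into (7) bounds the total recourse by $7T+15KT\le17KT$. The bound $kT$ is immediate. ∎

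### 5.2 Proof of Theorem 2

We build an instance in which one extra center changes the structure of all near-optimal solutions. Inserting and deleting a distant point then switches between the two structures. Set
$$
\delta=10\cdot2^{z+4}\epsilon,\qquad c=\frac1{z\,2^{2z+5}},\qquad L=\min\{k,\delta^{-z-1}\},\qquad j=\big\lfloor cL^{1/(z+1)}\big\rfloor .
$$
It suffices to prove a lower bound of $\Omega(L)$.

If $j<2^{z+3}$, then $L=O(1)$. Take $k+1$ locations at mutual distance one, and occupy $k$ of them. Repeatedly delete one point and insert a point at the previously vacant location. The optimum is always zero, so a new center is needed every two rounds.

From now on, assume $j\ge2^{z+3}$, and let
$$
M=\Big\lfloor \frac{L^{z/(z+1)}}{j+1}\Big\rfloor\ge1,\qquad N=j(j+1)M,\qquad W=\lceil2^{z+2}\rceil N,\qquad \beta=2^z-(2-\delta)^z.
$$
These choices give
$$
j\delta\le c,\qquad N\delta^z\le j,\qquad \frac{cL}{4}\le N\le ck,\qquad W\le5\cdot2^zN,\qquad \delta\le\beta\le z2^{z-1}\delta. \tag{8}
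$$

**The construction.** The space $\mathcal X_0$ contains $j$ *rows* and $j+1$ *columns*, called *selectors*. They carry no data. For each of the $N$ triples consisting of a row, a column, and an index in $\{1,\dots,M\}$, add five weighted locations:

- a *row client* of weight $j$, at distance $1$ from the row;
- a *column client* of weight $j+2$, at distance $1$ from the column;
- a *shared client* of weight $2j$, at distance $1$ from both;
- a *row site* of weight $W$, at distance $2-\delta$ from the row client;
- a *column site* of weight $W$, at distance $2-\delta$ from the column client.

The two sites of a triple form a *pair* and are at distance $\delta$. All other distances in $\mathcal X_0$ equal $2$. This is a metric: distances outside pairs lie in $[1,2]$, and the distances from any third point to the two sites of a pair differ by at most $\delta$. Row clients and column clients are called *private*. Integer weights are realized by repeated unit-weight points.

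Consider a budget of $N+h$ centers, where $h\in\{j,j+1\}$. Call a solution *regular* if it consists of one site from each pair and $h$ selectors. By (8), a regular solution costs at most
$$
NW\delta^z+2^zN(4j+2)\le2^{z+4}jN. \tag{9}
$$
Fix a $(1+\epsilon)$-approximate solution $S$. By (9), its cost exceeds the optimum by at most $\sigma=\delta jN/10$, and $\sigma<N/4$.

**Step 1: $S$ is regular.** Call a center *idle* if it is a client, or a site whose pair contains two centers. Removing an idle center affects at most one client and one site, and costs at most $2^{z+1}j+\beta W\le N/2$. Removing a selector affects clients of total weight at most $3N$, and costs at most $3\cdot2^zN$.

Suppose some pair has no center. Then $S$ has unused budget, an idle center, or a selector. Remove such a center if necessary, and open a site of the empty pair. The cost decreases by at least $W-3\cdot2^zN>\sigma$, a contradiction.

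Suppose every pair has a center but $S$ is not regular. Then $S$ has unused budget or an idle center. At most $j+1$ centers lie outside the pairs, so one of the $2j+1$ selectors is closed and has no center on its private clients. These clients have total weight at least $N$. Remove an idle center if necessary, and open that selector. The cost decreases by at least $(1-\delta)N-N/2>\sigma$, again a contradiction.

**Step 2: The budget determines most selectors.** Suppose a regular solution opens $x$ rows and $y$ columns. Call a client *uncovered* if it has no open selector at distance $1$. The uncovered weight is
$$
\Phi(x,y)=(j-x)N+(j+1-y)(N+jM)+2jM(j-x)(j+1-y).
$$
The cost of the solution equals
$$
NW\delta^z+N(4j+2)+(2^z-1)\Phi(x,y)-\beta Y,
$$
where $Y\in[0,2jN]$ is the weight of the uncovered private clients whose own site is open. Consequently, the value of $\Phi$ for $S$ exceeds that of any other regular solution by at most
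$$
2\beta jN+\sigma\le(z2^z+1/10)\,cN\le N/20. \tag{10}
$$
Direct substitution gives
$$
\begin{aligned}
\Phi(x,y)-\Phi(j,0)&=jMy\,\big(2(j+1-y)-1\big)\ge jMy &&\text{if }x+y=j,\\
\Phi(x,y)-\Phi(0,j+1)&=jMx\,\big(1+2(j-x)\big)\ge jMx &&\text{if }x+y=j+1.
\end{aligned}
$$
If $h=j$, then $S$ has $y$ closed rows and $y$ open columns, and (10) yields $jMy\le N/20$. All but $y(j+1)M+yjM\le3N/20$ triples therefore have an open row and a closed column. If $h=j+1$, the same calculation with $x$ shows that all but $3N/20$ triples have a closed row and an open column.

**Step 3: The selectors determine most sites.** Let $h=j$, and consider a triple with an open row and a closed column. If $S$ uses its row site, switching to the column site saves $\beta(j+2)\ge\delta j$. These savings add over triples, so at most $\sigma/(\delta j)=N/10$ such triples use the row site. Hence at least $3N/4$ pairs use their column site.

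When $h=j+1$, the corresponding saving is $\beta j\ge\delta j$, so at least $3N/4$ pairs use their row site. Near-optimal solutions for the two budgets thus disagree on at least $N/2$ pairs.

**Step 4: The update sequence.** Add $k-N-j\ge1$ unit-weight *distant points*, each at distance $2^{z+6}jN$ from every other location. Insert all the data, which takes $O(k^2)$ rounds. In the remaining rounds, alternately delete and reinsert one fixed distant point.

By (9), a $(1+\epsilon)$-approximate solution contains every distant point that is present, and serves $\mathcal X_0$ from within $\mathcal X_0$. Its restriction to $\mathcal X_0$ is therefore $(1+\epsilon)$-approximate for a budget that alternates between $N+j$ and $N+j+1$. By Step 3, each of these rounds opens at least $N/2$ centers. For large enough $C_z$, they make up at least half of all rounds. The amortized recourse is at least $N/4\ge cL/16$. ∎

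### 5.3 Proof of Proposition 1

Let $w=\lceil9\cdot2^z\rceil$, $\epsilon_z=1/(6w)$, and $k\ge6w$.

**Part 1.** Take $k$ rows and $k$ columns. For each row and column, create a row client and a column client of weight $1$, and a shared client of weight $w$. As in Section 5.2, a client is at distance $1$ from its own selectors, and all other distances are $2$.

Insert all shared and column clients, finishing in round $t_1$. Then delete the column clients and afterwards insert the row clients, finishing in round $t_2$. Throughout $[t_1,t_2]$ we have $\mathrm{OPT}_t\le(w+2^z)k^2$, and at both endpoints $\mathrm{OPT}_t\le(w+1)k^2$.

Suppose a solution opens $x$ rows, and hence at most $k-x$ columns. Its cost is at least the total weight plus the uncovered weight minus $2wk$, where the last term accounts for centers placed on clients.

- If $k/3\le x\le2k/3$, the uncovered shared weight is at least $wx(k-x)\ge2^{z+1}k^2$.
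- If $x>2k/3$ in round $t_1$, or $x<k/3$ in round $t_2$, the uncovered private weight is at least $2k^2/3$.

In each case, the cost exceeds the optimum by at least $2k^2/3-2wk\ge k^2/3>\epsilon\,\mathrm{OPT}_t$. Thus $x$ starts below $k/3$, ends above $2k/3$, and never lies in between. Some round opens at least $k/3$ rows.

**Part 2.** Take two groups of $k-1$ unit-weight points and two unit-weight hubs. Hub $i$ is at distance $1$ from every point of group $i$, and all other distances are $2$. Both groups are always present.

Suppose hub 1 is present and hub 2 is absent. Opening hub 1 and all of group 2 costs $k-1$. Any feasible solution leaves at least $k-2$ group points unopened. Each costs at least $1$, and those in group 2 cost at least $2$. A $(1+\epsilon)$-approximation therefore leaves at most $\epsilon k+1$ points of group 2 unopened, and has at least $3k/4-2$ centers there.

Exchanging the hubs takes two updates and, by symmetry, forces at least $k/2-4$ new centers. Repeating the exchange proves the claim. ∎

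## 6 Conclusion and Future Work

We have determined the amortized recourse of fully dynamic $(1+\epsilon)$-approximate $(k,z)$-clustering in general metrics, up to a factor depending only on $z$. The upper bound comes from a reduction that accepts any offline algorithm and places no restriction on weights or aspect ratio. The lower bound holds even with full knowledge of the future.

Two questions remain.

1. RoP calls the offline algorithm after every update. It is open whether its guarantees can be combined with the nearly optimal update time of Bhattacharya et al. (2025).
2. Theorem 2 uses a specially constructed metric. Euclidean instances may admit a better dependence on $\epsilon$.

## References

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM Journal on Computing*, 2004.

S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, and N. Parotsidis. Fully dynamic $k$-clustering with fast update time and small recourse. In *FOCS*, 2024. arXiv:2408.01325.

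S. Bhattacharya, M. Costa, and E. Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. In *STOC*, 2025. arXiv:2411.03121.

N. Buchbinder, R. Levin, and Y. Yang. Competitively consistent clustering. arXiv:2508.10800, 2025.

T-H. H. Chan, S. H.-C. Jiang, T. Wu, and M. Zhao. Online clustering with nearly optimal consistency. In *ICLR*, 2025.

M. Chrobak, C. Kenyon, and N. Young. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 2006.

C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296, 2026.

H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent $k$-clustering for general metrics. In *SODA*, 2021. arXiv:2011.06888.

S. Forster and A. Skarlatos. Dynamic consistent $k$-center clustering with optimal recourse. In *SODA*, 2025. arXiv:2412.03238.

X. Guo, J. Kulkarni, S. Li, and J. Xian. Consistent $k$-median: Simpler, better and robust. In *AISTATS*, 2021. arXiv:2008.06101.

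J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, and R. Jayaram. Fully dynamic consistent $k$-center clustering. In *SODA*, 2024. arXiv:2307.13747.

S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. In *ICML*, 2017.

OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

## Appendix A. Proof of Lemma 1

Partition $P_t$ by assigning each point to a nearest center of $Q_t$. We compare the cost of each cluster under its center $q$ with its cost under the representative $s$ of $q$. If $q$ is unmatched, then $s=q$ and the costs are equal.

Otherwise, write $\rho=\rho_{Q_t}(q)$. Whether $s$ was kept or shifted, it holds a certificate $(x,r)$ with
$$
r/16\le\rho\le16r,\qquad d(s,x)\le\theta r,\qquad d(s,q)\le\theta\rho\le16\theta r .
$$
In particular, $d(q,x)\le17\theta r\le r/128$. Let $D=\mathcal B(x,r/64)$. Every point of $D$ is within distance $3r/128\le3\rho/8$ of $q$, so $D$ lies in the cell of $q$. This proves that the certificate balls are disjoint. It also shows that $P_t\cap D$ belongs to the cluster of $q$.

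The data in $D$ have not changed since the certificate was issued. By Assumption 2,
$$
F(P_t\cap D,\{s\})\le(1+\theta)F(P_t\cap D,\{q\}).
$$
A point $p\notin D$ satisfies $d(p,q)\ge r/128$, and hence
$$
d(p,s)\le d(p,q)+16\theta r\le(1+2^{11}\theta)\,d(p,q).
$$
Summing over the clusters and using (1), we obtain
$$
F_t(R)\le\Big(1+\frac{\epsilon}{8z}\Big)^zF_t(Q_t)\le\Big(1+\frac\epsilon4\Big)\alpha\,\mathrm{OPT}_t .
$$
∎

## Appendix B. Proof of Lemma 2

Since $\ell<k$, we have $|U|\ge2$. Write $Q=Q_t$ and $\rho_u=\rho_U(u)$, and set
$$
\eta=\frac{\theta}{12},\qquad \kappa=\frac{\mu}{2}\Big(\frac\eta2\Big)^z,\qquad g(p)=d(p,U)^z+d(p,R)^z+d(p,Q\cup Z)^z .
$$
Partition $P_\tau$ into clusters $C_u$ by assigning each point to a nearest $u\in U$. Let $W_u$ be the weight of $C_u$, and let $b_u=\sum_{p\in C_u}w_p\,g(p)$. By (4),
$$
\sum_{u\in U}b_u\le F_\tau(U)+F_\tau(R)+F_t(Q)\le4\Gamma .
$$
Call $u$ *good* if $b_u\le\kappa$. All but at most $4\Gamma/\kappa$ points of $U$ are good.

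**Good clusters are concentrated.** When $u$ is removed, its cluster can be sent to the nearest other point of $U$. Therefore
$$
\mu\le\sum_{p\in C_u}w_p\big(d(p,u)+\rho_u\big)^z\le2^{z-1}\big(b_u+W_u\rho_u^z\big).
$$
For good $u$ we have $b_u\le2^{-z}\mu$, so $W_u\rho_u^z\ge2^{-z}\mu$. Equivalently,
$$
\kappa\le\tfrac12W_u(\eta\rho_u)^z. \tag{11}
$$
Let $I_u=\{p\in C_u:g(p)\le(\eta\rho_u)^z\}$. By (11) and Markov's inequality, $I_u$ has weight at least $W_u/2>0$. Each point of $I_u$ is within distance $\eta\rho_u$ of $u$, of $R$, and of $Q\cup Z$.

**Most cells contain exactly one center of $Q$.** Let $G$ be the set of good points of $U$ whose cells avoid $Z$. The cells are disjoint and $|Z|\le\ell$, so
$$
|G|\ge k-2\ell-4\Gamma/\kappa .
$$
For each $u\in G$, some point of $Q\cup Z$ lies within distance $2\eta\rho_u$ of $u$. It lies in the cell of $u$, and hence belongs to $Q$. Choose one such point and call it $q_u$. These points are distinct.

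The other $k-|G|$ points of $Q$ meet at most $k-|G|$ cells. Discard from $G$ every $u$ whose cell contains one of them. Also discard every $u$ with $F(A_{q_u},\{q_u\})>\kappa$. There are at most $\Gamma/\kappa$ of the latter, because the cores lie in the cells of $Q$ and $F_t(Q)\le\Gamma$. The remaining set $G'$ satisfies
$$
|G'|\ge2|G|-k-\Gamma/\kappa\ge k-4\ell-9\Gamma/\kappa. \tag{12}
$$

**The remaining centers are matched.** Fix $u\in G'$, and write $q=q_u$ and $\rho=\rho_Q(q)$. Since $q$ is the only point of $Q\cup Z$ in the cell of $u$,
$$
\rho\ge(1/2-2\eta)\rho_u\ge\rho_u/4 .
$$
For the same reason, every point of $I_u$ is within distance $\eta\rho_u$ of $q$. It follows that
$$
d(q,R)\le2\eta\rho_u\le\theta\rho .
$$
No update has occurred in the cell of $u$ since round $\tau$, so $I_u\subseteq P_t$. Since $\eta\rho_u<\rho/64$, we have $I_u\subseteq A_q$, and in particular $A_q\neq\emptyset$. By Assumption 2 and (11),
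$$
F(I_u,\{\hat q\})\le F(A_q,\{\hat q\})\le2F(A_q,\{q\})\le2\kappa\le W_u(\eta\rho_u)^z .
$$
The weight of $I_u$ is at least $W_u/2$, so some $p\in I_u$ satisfies $d(p,\hat q)\le2\eta\rho_u$. Hence
$$
d(q,\hat q)\le3\eta\rho_u\le12\eta\rho=\theta\rho .
$$
All three conditions in (2) hold, so $q$ is matched. By (12),
$$
J_t\le4\ell+\frac{9\Gamma}{\kappa}=4\ell+18\Big(\frac{24}{\theta}\Big)^z\frac\Gamma\mu .
$$
∎

## Appendix C. Proof of Lemma 3

Call a swing $(v,i,i')$ *rising* if $\rho_{V_{i'}}(v)\ge8\rho_{V_i}(v)$, and *falling* otherwise. We first count the rising swings.

Advance the start of each rising swing to an index at which $\rho_{V_m}(v)$ is smallest over $m\in[i,i']$, and call this minimum $r>0$. The swing remains rising, and its final nearest-neighbor distance is at least $8r$. Define its *progress* at index $m$ as
$$
\min\{\rho_{V_m}(v)/r,\ 2\}.
$$
The progress starts at $1$ and ends at $2$. The number of rising swings is therefore at most the sum of all increases in progress.

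Fix an operation $m$, and consider the rising swings with $m\in(i,i']$ whose progress it increases. If there are any, the operation deletes or moves a point $x$ that is a nearest neighbor of each of their points. These points are distinct by hypothesis. Denote them by $v_1,v_2,\dots$, ordered so that their minima satisfy $r_1\le r_2\le\cdots$. Each progress was below $2$ before the operation, so
$$
\rho_{V_{m-1}}(v_b)=d(v_b,x)<2r_b\quad\text{for every }b .
$$

We claim that the minima grow geometrically. Let $a<b$. When the first of these two swings ends, both points are still present, so $d(v_a,v_b)\ge8r_a$. On the other hand, $d(v_a,v_b)<2r_a+2r_b\le4r_b$. Thus $r_b>2r_a$, which implies
$$
r_1/r_b\le2^{1-b}\quad\text{for every }b. \tag{13}
$$

**Case 1: $x$ is deleted.** The progress of $v_1$ increases by at most $1$. For $b\ge2$, the point $v_1$ is still present, so
$$
\rho_{V_m}(v_b)\le d(v_b,v_1)\le d(v_b,x)+2r_1 .
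$$
By (13), the total increase is at most $1+\sum_{b\ge2}2r_1/r_b\le3$.

**Case 2: $x$ is moved to $x'$.** We have $d(x,x')\le\xi\,d(x,v_1)\le2\xi r_1$. Each nearest-neighbor distance increases by at most this amount. By (13), the total increase is at most $\sum_{b\ge1}2\xi r_1/r_b\le4\xi$.

Hence the number of rising swings is at most three times the number of deletions, plus $4\xi n_2$.

Reversing the sequence exchanges rising and falling swings, exchanges insertions and deletions, and preserves $\xi$-moves. The number of falling swings is therefore at most three times the number of insertions, plus $4\xi n_2$. Adding the two bounds proves the lemma. ∎
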